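# How Much Bandwidth Replaces Knowledge of the Error? Exact Thresholds for the Urgency of Information of Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Urgency of Information (UoI) multiplies a context-aware weight by the cost of an estimation error. A fusion center may know the context, but it does not see the errors. This paper determines how much extra bandwidth compensates for not seeing them. The statuses are Gaussian random walks estimated by their last delivered samples, deliveries are instantaneous and acknowledged, and the context and channels are arbitrary processes independent of the statuses. Each sub-channel carries one transmission mode, which may serve several terminals. We ask when a status-blind scheduler is, in every such system, within a constant factor of the optimal status-aware scheduler with $K$ sub-channels. For squared error, the necessary and sufficient number of sub-channels is $2K$ if the statuses are independent and $3K$ if they may be correlated. Our constant is $81/(2\pi)$ with $3K$ sub-channels and very large with $2K$. Both thresholds are also determined for every continuous even cost that vanishes at zero, is nondecreasing in the absolute error, and has finite Gaussian means. For one terminal with squared error and i.i.d. erasures, raising the average updating frequency by a factor $1+\epsilon$ gives a worst-case ratio of order $\epsilon^{-2}$ as $\epsilon\to0$.

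## I. Introduction

Remote control of vehicles and industrial machines depends on status updates sent over scarce wireless resources. The need for an update depends on how far the status has drifted and on how much accuracy the situation demands. These two facts are often known in different places. A sensor sees its own drift, while the controller knows that a critical maneuver is coming.

Age of Information (AoI) [2] uses neither fact. Zheng, Zhou and Niu [1] combined them in the Urgency of Information (UoI). They derived index schemes with bounded UoI and found large gains over AoI-based scheduling in simulations. They also pointed out that their centralized scheduler needs the current errors of all terminals, which an uplink scheduler does not have. This raises the question of how much that missing information is worth.

Without context, the answer is known in several settings. For a Wiener process, sampling on the error reduces the mean squared error by a factor of three at the same rate [3]. Ref. [4] treats random delay, ref. [5] finds a gain close to three in random access, and ref. [6] gives index policies for both kinds of scheduler. Other work studies receiver-driven updating with queries [7], time-varying age costs [8] and safety-related losses [9]; see [10] for a survey. Ref. [11] shows that optimal push-based updating dominates pull-based updating, but does not bound the gap. We know of no earlier bound on the gap that holds for arbitrary context and channel processes.

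With context, the factor of three fails: we show that the gap is unbounded at equal resources. We therefore measure the value of the errors in bandwidth, following the resource augmentation approach of [12]. The contributions, all under the Gaussian model of Section II, are as follows.

1. For one terminal with i.i.d. erasures and squared error, a status-blind scheme with $1+\epsilon$ times the updating frequency loses a factor $O(\epsilon^{-2})$ for $0<\epsilon\le1$. This order is tight.
2. For possibly correlated statuses and squared error, $3K$ blind sub-channels replace $K$ status-aware ones up to a factor $81/(2\pi)<13$. With $3K-1$ sub-channels, no constant works for all systems.
3. For independent statuses, the exact threshold is $2K$ for every cost that satisfies a doubling condition. For other costs, no number of sub-channels suffices. The proof rests on a multiscale coupling of two Brownian motions.

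The converses in 2) and 3) use modes that serve several terminals. For the one-terminal-per-sub-channel model of [1], with squared error, we prove that $2K$ is exact only when $K=1$.

Section II gives the model and an inequality between age and error. Section III treats a single terminal, Section IV treats multiple terminals, and Section V concludes.

## II. Urgency of Information With and Without Status Knowledge

### A. System Model

There are $N$ terminals. As in [1], the error of terminal $i$ starts at zero and follows

$$Q_{i,t+1}=(1-D_{i,t})Q_{i,t}+A_{i,t},\tag{1}$$

where $D_{i,t}=1$ indicates a delivery in slot $t$. Eq. (1) fixes the estimator: it holds the last sample, and infers nothing from silence or from other terminals' packets.

The vectors $\boldsymbol A_t=(A_{i,t})_i$ are centered Gaussian and independent over time. Their covariance matrices are known, and may be time-varying or singular. Write $\sigma_{i,t}^2$ for the variance of $A_{i,t}$. The statuses are *independent* if these matrices are diagonal.

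The *environment* $\mathcal E$ is an arbitrary random element independent of the increments. It determines:

- the context-aware weights $\omega_{i,t}\ge0$;
- the side information $O_t$ available before slot $t$, such as $\boldsymbol\omega_{t+1}$, forecasts or channel states;
- the set $\mathcal S_t(u)$ of terminals delivered if *mode* $u$, from a given finite family, is used in slot $t$.

A scheme with $K$ sub-channels chooses at most $K$ modes per slot. It delivers the union of their sets, and then learns each chosen set through acknowledgments. A *status-aware* scheme decides from $O_0,\dots,O_t$, past acknowledgments, private randomness and $\boldsymbol A_0,\dots,\boldsymbol A_{t-1}$. A *status-blind* scheme may use all of these except the increments. The average UoI is

$$\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_{i=1}^N \mathrm E[\omega_{i,t}\,\delta(Q_{i,t})].$$

The *erasure model* is the special case with the channels of [1]. The variances $\sigma_i^2$ are constant and $\delta(x)=x^2$. Mode $i$ serves terminal $i$ alone and succeeds when $S_{i,t}=1$. The $S_{i,t}$ are independent Bernoulli variables with means $p_i>0$, independent of the weights and side information.

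### B. Cost Functions and Age

Throughout, $Z$ is standard Gaussian. The cost $\delta$ is even, continuous, nondecreasing on $[0,\infty)$ and not identically zero. It satisfies $\delta(0)=0$ and $\bar\delta(v):=\mathrm E[\delta(\sqrt vZ)]<\infty$ for all $v\ge0$.

**Definition 1.** The cost has *order* $r$ if, for some constant $c_\delta$,
$$\delta(\lambda x)\le c_\delta\lambda^r\delta(x)\quad\text{for all }\lambda\ge1,\ x\ge0.$$

Having some finite order is equivalent to the doubling condition $\delta(2x)\le C\delta(x)$. For a cost of order $r$,

$$\mathrm P\{|Z|\ge1\}\,\delta(\sqrt v)\le\bar\delta(v)\le c_\delta\,\mathrm E[\max(1,|Z|)^r]\,\delta(\sqrt v).\tag{2}$$

We measure age in units of variance: $V_{i,0}=0$ and $V_{i,t+1}=(1-D_{i,t})V_{i,t}+\sigma_{i,t}^2$. Under a blind scheme, deliveries are independent of the increments, so

$$\mathrm E[\delta(Q_{i,t})\mid\mathcal E]=\mathrm E[\bar\delta(V_{i,t})\mid\mathcal E].\tag{3}$$

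For squared error and constant variances, blind UoI minimization is thus context-weighted AoI minimization (cf. [5, Lemma 1]).

### C. An Inequality Between Age and Error

An aware scheme can allow a large age when the error happens to be small. The next lemmas limit how often this occurs. Fix an aware scheme, a terminal and a slot $t$, and condition on $\mathcal E$. Write $Q=Q_{i,t}$, $V=V_{i,t}$ and $q(v)=\mathrm P\{V\ge v\}$.

**Lemma 1.** For $v>0$ and every Borel set $I$, $\ \mathrm P\{V\ge v,\ Q\in I\}\le |I|/\sqrt{2\pi v}$.

**Lemma 2.** Let $V^{(1)},V^{(2)},\dots$ be independent copies of $V$. Then

$$\mathrm E\Big[\min_{l\le3}V^{(l)}\Big]=\int_0^\infty q(v)^3\,dv\le\frac{81}{2\pi}\,\mathrm E[Q^2].\tag{4}$$

If $\delta$ has integer order $r$, then, with $C$ depending only on $r$ and $c_\delta$,

$$\mathrm E\Big[\min_{l\le r+1}\delta\big(\sqrt{V^{(l)}}\big)\Big]\le C\,\mathrm E[\delta(Q)].\tag{5}$$

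*Proof:* See Appendix A for both lemmas. ∎

## III. Single Terminal Problem

### A. System Model

Consider the erasure model with $N=1$, and let $U_t=1$ indicate a transmission. A scheme has *frequency* at most $\rho$ if $\limsup_T T^{-1}\sum_{t<T}\mathrm E[U_t]\le\rho$.

We may assume that the scheduler learns $S_t$ after every slot. When it does not transmit, it substitutes a private Bernoulli variable with the same mean. This leaves the joint law of the context, channel states and increments unchanged.

### B. Status Updating Scheme

Fix an aware scheme $\mathcal P$ and $\epsilon>0$, and put $\beta=1+\epsilon$. Let $x_t$ be the probability that $\mathcal P$ transmits in slot $t$, given $\mathcal E$. It depends only on $O_0,\dots,O_t$ and $S_0,\dots,S_{t-1}$, so a blind scheduler can compute it.

Draw $\Phi_0$ uniformly from $[0,1)$, and set

$$y_t=\min(1,\beta x_t),\qquad \Phi_{t+1}=\Phi_t+y_tS_t,\qquad U_t=\mathbf 1\{[\Phi_t,\Phi_t+y_t)\cap\mathbb Z\ne\emptyset\}.\tag{6}$$

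This is systematic sampling [13], with the phase frozen during erasures.

### C. Performance Analysis

**Theorem 1.** In the single-terminal erasure model, let $\mathcal P$ have frequency at most $\rho$. Scheme (6) has frequency at most $(1+\epsilon)\rho$, and its average UoI is at most
$$C_\epsilon=\frac{6(1+\epsilon)^3}{\pi\epsilon^2}$$
times that of $\mathcal P$.

Conversely, there is an absolute constant $c>0$ with the following property. For each $\epsilon\in(0,1/8]$, there are deterministic weights and a budget $\rho$ for which every blind scheme of frequency at most $(1+\epsilon)\rho$ has at least $c\epsilon^{-2}$ times the optimal aware UoI at budget $\rho$.

*Proof:* See Appendix B. ∎

In particular, the ratio is unbounded at equal budgets.

## IV. Multi-Terminal Scheduling

### A. Problem Formulation

The resource constraint now holds in every slot. Let $F_{\rm a}(K)$ and $F_{\rm b}(K)$ be the infimum of the average UoI over aware and blind schemes with $K\ge1$ sub-channels.

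**Definition 2.** Given $K$ and $\delta$, a number $K'$ is *sufficient* for a class of systems if there is a finite $C$ such that $F_{\rm b}(K')\le C\,F_{\rm a}(K)$ for every system in the class.

The constant may not depend on $N$, the variances, the modes or the environment.

### B. Scheduling Scheme for Correlated Statuses

Fix an aware scheme $\mathcal P$ with $K$ sub-channels. A *virtual copy* of $\mathcal P$ receives the real side information and the real acknowledgments of its own modes. Its increments are generated privately, with the correct law.

A blind scheduler with $kK$ sub-channels can run $k$ copies and execute all their decisions. The real age then satisfies

$$V_{i,t}\le\min_{l\le k}V^{(l)}_{i,t}.\tag{7}$$

Replacing the noise by an independent copy is the basic device of decoupling theory [14]. Here a single copy is not enough.

**Theorem 2.** Let $\delta$ have finite order, and let $r$ be its least nonnegative integer order. Then $K'$ is sufficient for the class of all systems of Section II-A if and only if
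$$K'\ge(r+1)K.$$
The constant depends only on $r$ and $c_\delta$. For $\delta(x)=x^2$ the threshold is $3K$, and
$$F_{\rm b}(3K)\le\frac{81}{2\pi}F_{\rm a}(K).$$

*Proof:* Run $r+1$ copies with independent private randomness. Given $\mathcal E$, they are independent, and each has the law of the system under $\mathcal P$. By (2), (3), (7) and Lemma 2,

$$\mathrm E_{\rm blind}[\delta(Q_{i,t})\mid\mathcal E]\le C\,\mathrm E_{\mathcal P}[\delta(Q_{i,t})\mid\mathcal E]\quad\text{for all }i,t.\tag{8}$$

For squared error, $\bar\delta(v)=v$ and (4) gives $C=81/(2\pi)$. Multiply by $\omega_{i,t}$, average, and take the infimum over $\mathcal P$. For the converse, see Appendix C. ∎

For example, three virtual copies of the index scheme of [1] need no error reports and have less than 13 times its UoI.

### C. Scheduling Scheme for Independent Statuses

For independent statuses, two copies suffice if they are coupled so that their virtual errors are rarely small together.

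**Lemma 3.** For each $r\ge1$ there is a coupling $(B,B')$ of two standard Brownian motions with the following property. Fix any $\tau\ge0$ and put
$$\Gamma(v)=B(\tau)-\min_{[\tau-v,\tau]}B,\qquad \Gamma'(v)=B'(\tau)-\min_{[\tau-v,\tau]}B'.$$
Let $V\in[0,\tau]$ be any measurable function of $B$, and $V'\in[0,\tau]$ any measurable function of $B'$. If $\delta$ has order $r$, then

$$\mathrm E\big[\delta\big(\sqrt{\min(V,V')}\big)\big]\le C\,\mathrm E\big[\delta(\Gamma(V))+\delta(\Gamma'(V'))\big],\tag{9}$$

where $C$ depends only on $r$ and $c_\delta$.

*Proof:* See Appendix D. ∎

Neither standard coupling gives (9) for squared error. Independent motions are near their minima together too often. Under the reflection coupling $B'=-B$ [15], one path is nearly flat whenever the other is. Our coupling alternates between independence and reflection across scales, and abandons reflection on atypical pieces.

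We next drive the errors of one copy by a Brownian motion. Drop the terminal index, and let $\tau_t=\sum_{s<t}\sigma_s^2$. Put $y=(1-D_t)Q_t$ and $m_t=\min_{[\tau_t,\tau_{t+1}]}B$, where $D_t$ and $Q_t$ belong to the copy. Define

$$|Q_{t+1}|=\max\{|y|+B(\tau_{t+1})-B(\tau_t),\ B(\tau_{t+1})-m_t\}.\tag{10}$$

Give $Q_{t+1}$ the sign of $y$ if $|y|+m_t-B(\tau_t)>0$, and a fresh fair sign otherwise. The virtual increment is $Q_{t+1}-y$.

**Lemma 4.** Suppose the statuses are independent, and different terminals use independent Brownian motions and signs. Given $\mathcal E$, the copy defined by (10) has the law of the system under $\mathcal P$. Moreover,

$$|Q_t|=B(\tau_t)-\min_{[\tau_t-V_t,\tau_t]}B.\tag{11}$$

*Proof:* See Appendix E. ∎

**Theorem 3.** A number $K'$ is sufficient for the class of systems of Section II-A with independent statuses if and only if $\delta$ has finite order and
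$$K'\ge2K.$$
If $\delta$ has order $r$, the constant depends only on $r$ and $c_\delta$.

*Proof:* Draw an independent pair from Lemma 3 for each terminal. Drive one copy by the first components and another by the second components.

Fix $i$ and $t$. Condition on $\mathcal E$ and on all private randomness except the pair $(B,B')$ of terminal $i$. The two virtual ages are then a function of $B$ and a function of $B'$. Apply (9) with $\tau=\tau_t$. By (11), its right-hand side is $C$ times the sum of the two expected virtual costs. Average over the private randomness and use Lemma 4, (2), (3) and (7). This gives (8), and hence sufficiency. For the converse, see Appendix C. ∎

*Remark.* Since (8) holds slot by slot, both upper bounds extend to scalar linear plants $Q_{t+1}=a(1-D_t)Q_t+A_t$ with $a\ne0$, stable or not. Indeed, $a^{-t}Q_t$ follows (1), and $x\mapsto\delta(a^tx)$ has the same $r$ and $c_\delta$ as $\delta$.

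### D. The Erasure Model

**Proposition 1.** The following hold in the erasure model with independent statuses.

1. For every $K$, the number $K'=K$ is not sufficient. Hence the threshold for $K=1$ is exactly two.
2. Let $\beta=1+\epsilon>1$ and $\ell=\ln(N/\min_ip_i)$. If $K'\ge\beta K+\sqrt{2\beta K\ell}+\ell+1$, then $F_{\rm b}(K')\le(C_\epsilon+1)F_{\rm a}(K)$.
3. For every $N$ there is a system in which any scheme with $K'$ sub-channels that sees all errors but no context has UoI at least $\frac{\pi N}{648K'}F_{\rm b}(1)$, where $F_{\rm b}(1)>0$.

*Proof:* See Appendix F. ∎

The two factors of UoI therefore play different roles. Doubling the bandwidth replaces knowledge of the errors up to a constant. No fixed multiple of the bandwidth replaces knowledge of the context.

## V. Conclusions

For Gaussian statuses, exogenous context and squared error, context-weighted AoI scheduling approximates optimal UoI scheduling in every system once its bandwidth is doubled, or tripled if the statuses may be correlated. Both factors are exact for general transmission modes.

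Several questions remain. The constant in Theorem 3 is far too large to guide a design. In the erasure model with independent statuses, $K\ge2$ and unrestricted $N$, we only know that the threshold lies between $K+1$ and $2K$. Weights that depend on the status, as in the CartPole experiment of [1], and estimators that exploit silence [16] are not covered.

## Appendix A: Proof for Lemmas 1 and 2

*Lemma 1.* If $\sum_{u<t}\sigma_u^2<v$, the event is empty. Otherwise, let $s$ be the largest index with $\sum_{u=s}^{t-1}\sigma_u^2\ge v$. Then

$$\{V\ge v\}=\{\text{no delivery in slots }s+1,\dots,t-1\}.\tag{12}$$

On this event, $Q=(1-D_s)Q_s+\sum_{u=s}^{t-1}A_u$. The sum is independent of the first term and has density at most $(2\pi v)^{-1/2}$. This proves the lemma.

*Eq. (4).* Let $f$ be the density of the measure $\mathrm P\{V>0,\ Q\in\cdot\}$, which exists by Lemma 1. Let $g(y)$ be the Lebesgue measure of $\{f>y\}$. The integral of $x^2$ over a set of measure $g$ is at least $g^3/12$, so
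$$\mathrm E[Q^2]\ge\frac1{12}\int_0^\infty g^3.$$
With $h=(2\pi v)^{-1/2}$, Lemma 1 gives $q(v)\le\int\min(f,h)=\int_0^hg$. Changing variables,

$$\int_0^\infty q(v)^3dv\le\frac1\pi\int_0^\infty\Big(\frac1h\int_0^hg\Big)^3dh\le\frac{27}{8\pi}\int_0^\infty g^3\le\frac{81}{2\pi}\mathrm E[Q^2].$$

The middle step is Hardy's inequality with exponent 3, whose constant is $(3/2)^3$ [17].

*Eq. (5).* Put $k=r+1$, $Y=\delta(\sqrt V)$, $E_n=\{2^n\le Y<2^{n+1}\}$ and $p_n=\mathrm P\{E_n\}$ for $n\in\mathbb Z$. If $p_n>0$, let $x_n>0$ be the least $x\ge0$ with $\delta(x)\ge2^n$. On $E_n$ we have $V\ge x_n^2$, so Lemma 1 gives $\mathrm P\{E_n,\ |Q|<p_nx_n/2\}\le p_n/2$. Therefore

$$\mathrm E[\delta(Q)\mathbf 1_{E_n}]\ge\frac{p_n}2\,\delta\Big(\frac{p_nx_n}2\Big)\ge c_\delta^{-1}2^n\Big(\frac{p_n}2\Big)^k.$$

On the other hand, Minkowski's inequality gives

$$\mathrm E\Big[\min_{l\le k}Y^{(l)}\Big]\le\sum_n2^{n+1}\Big(\sum_{d\ge0}p_{n+d}\Big)^k\le2(1-2^{-1/k})^{-k}\sum_n2^np_n^k.$$

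The two bounds imply (5). ∎

## Appendix B: Proof for Theorem 1

Given $\mathcal E$, the phase $\Phi_t$ is uniform modulo one. Scheme (6) therefore transmits with probability $y_t\le\beta x_t$, which proves the frequency bound.

For $s$ as in (12), the blind age is at least $v$ exactly when $[\Phi_{s+1},\Phi_t)$ contains no integer. Given $\mathcal E$, this has probability

$$\Big(1-\sum_{u=s+1}^{t-1}y_uS_u\Big)^+=\Big(1-\beta\sum_{u=s+1}^{t-1}x_uS_u\Big)^+.$$

The union bound for $\mathcal P$ gives $\sum_ux_uS_u\ge1-q(v)$. The probability is thus at most

$$(\beta q(v)-\epsilon)^+\le\frac{4\beta^3}{27\epsilon^2}\,q(v)^3.$$

Integrating over $v$ and using (3) and (4) gives the factor $C_\epsilon$.

For the converse, take $p=\sigma=1$ and frames of $L$ slots. The weight is one at multiples of $L$ and zero otherwise. Let $\rho=(1-2\epsilon)/L$, and define $z=O(\epsilon)$ by $\mathrm P\{|Z|\le z\}=4\epsilon$.

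Consider the aware scheme that transmits in the last slot of each frame, except that in every second frame it stays silent if $|Q|\le z\sqrt L$. Its frequency is $\rho$, and its average cost per frame is at most $1+2\epsilon z^2L$.

A blind scheme of frequency at most $(1+\epsilon)\rho$ leaves an expected long-run fraction at least $1-(1+\epsilon)(1-2\epsilon)\ge\epsilon$ of the frames without a transmission. Each such frame costs at least $L$. The resulting bound on the ratio tends to $1/(2z^2)$ as $L\to\infty$. ∎

## Appendix C: Proof for the Converses in Theorems 2 and 3

All three constructions use frames of two slots. In an even slot, every mode delivers all terminals, and each increment has variance $x^2>0$. In an odd slot, the increments are zero and the modes are as described below. The weights are one at even times and zero at odd times. The cost of a frame is thus the sum of $\delta$ over the errors not delivered in its odd slot. By (3), a blind scheme pays at least $\bar\delta(x^2)>0$ for each terminal it misses.

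*1) Fewer than $2K$ sub-channels.* Take $K$ groups of $M$ independent terminals. A mode delivers all terminals of one group except a chosen one. The aware scheme omits the smallest error in each group. It pays $K\,\mathrm E[\delta(x\min_{i\le M}|Z_i|)]$, which tends to zero as $M\to\infty$ by dominated convergence. With $K'<2K$, some group receives at most one mode, so a blind scheme pays at least $\bar\delta(x^2)$.

*2) Necessity of finite order.* Suppose $K'$ is sufficient for independent statuses, with constant $C$. Take $N$ independent terminals, and let a mode deliver any chosen set of at most $N/(2K')$ of them. A blind scheme pays at least $\bar\delta(x^2)/2$ per terminal.

Define $z>0$ by $\mathrm P\{|Z|>z\}=1/(4K')$. With probability tending to one as $N\to\infty$, a single mode can deliver all errors larger than $zx$ in absolute value. Since $\delta(xZ)$ is integrable, the aware cost per terminal is at most $\delta(zx)+o(1)$. Hence
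$$\tfrac12\,\mathrm P\{|Z|\ge2z\}\,\delta(2zx)\le C\delta(zx)\quad\text{for all }x>0.$$
This is the doubling condition, and Theorem 3 is complete.

*3) Fewer than $(r+1)K$ sub-channels.* Order zero would force $\delta\equiv0$, so $r\ge1$. For $0<\epsilon\le1$, let $H$ be a maximal $\epsilon$-separated subset of the unit sphere in $\mathbb R^{r+1}$. Every unit vector is within $\epsilon$ of $H$, so $H$ spans the space.

Take $K$ groups, each indexed by $H$. Terminal $h$ has increment $x\langle h,G\rangle$, where $G$ is a fresh standard Gaussian vector for its group. A mode picks a group and a unit vector $u$, and delivers the terminals of that group with $|\langle u,h\rangle|>\epsilon$. Only finitely many distinct sets arise.

A mode misses at most $C_r\epsilon^{1-r}$ terminals of its group. Indeed, the open caps of radius $\epsilon/2$ around them are disjoint, have area of order $\epsilon^r$, and lie in a band of area $O(\epsilon)$. The aware scheme chooses $u=G/|G|$ in each group, so every missed error is at most $\epsilon x|G|$ in absolute value. Its cost is at most $C'K\epsilon^{1-r}\delta(\epsilon x)$, where $C'$ depends only on $r$ and $c_\delta$.

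If $K'<(r+1)K$, some group receives at most $r$ modes. Some unit vector is orthogonal to all their directions, and a point of $H$ within $\epsilon$ of it is missed. So a blind scheme pays at least $\bar\delta(x^2)$.

By (2), sufficiency of $K'$ would give $\delta(x)\le C''\epsilon^{1-r}\delta(\epsilon x)$ for all $x>0$ and $\epsilon\in(0,1]$. Then $\delta$ would have order $r-1$, a contradiction. ∎

## Appendix D: Proof for Lemma 3

Let $R\ge24$ be a large integer, to be chosen depending only on $r$. Put $n=2R^4$ and $L_j=n^{2j}$ for $j\in\mathbb Z$.

### Step 1: The coupling

Take $B$ two-sided with $B(0)=0$. Let $I_jB$ be its linear interpolation on $L_j\mathbb Z$, and let $B_j=I_jB-I_{j+1}B$. As in Lévy's construction, $B=\sum_{j\in\mathbb Z}B_j$ almost surely.

The *blocks* of level $j$ are the intervals $[mL_{j+1},(m+1)L_{j+1}]$. On a block, $B_j$ vanishes at both ends and has $n^2$ linear pieces. Write their increments as $n^jX_{j,m}$, with $X_{j,m}\in\mathbb R^{n^2}$. The vectors $X_{j,m}$ are independent. Their common law $\gamma$ is that of $n^2$ independent standard Gaussians conditioned to sum to zero.

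Define the *size* of a vector by
$$|x|_*=\max_l\max\{|x_l|,\ |x_1+\dots+x_l|/n\}.$$
Each of these $2n^2$ linear forms has variance at most one, so $\gamma\{|x|_*>z\}\le4n^2e^{-z^2/2}$.

Let $G$ be the set of $x$ with $|x|_*\le R$ whose partial sums have range greater than $12R$ along every run of $n/2$ consecutive steps, endpoints included. Then $G=-G$.

Under $\gamma$, any $k\le n^2/2$ coordinates have density at most $\sqrt{n^2/(n^2-k)}\le\sqrt2$ relative to independent standard Gaussians. Split a run of $n/2=R^4$ steps into $R^2$ groups of $R^2$ steps. If its range is at most $12R$, every group sum is at most $12R$ in absolute value. Hence
$$\gamma(G^c)\le4n^2e^{-R^2/2}+\sqrt2\,n^2\,\mathrm P\{|Z|\le12\}^{R^2}.$$
So there is an absolute $c>0$ such that, for all large $R$, the number $\eta=e^{-cR^2}$ satisfies

$$\gamma(G^c)\le\eta^2,\qquad\gamma\{|x|_*>2^{y-1}R\}\le\eta^{2y}\quad(y=1,2,\dots).\tag{13}$$

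Draw the pairs $(X_{j,m},X'_{j,m})$ independently over $j$ and $m$. For odd $j$, the two vectors are independent with law $\gamma$. For even $j$, put $w=1-(1-\eta)\mathbf 1_G$ and use the joint law

$$(1-\eta)\mathbf 1_G(x)\,\gamma(dx)\,\mathrm{Dirac}_{-x}(dx')+\frac{w(x)w(x')}{\int w\,d\gamma}\,\gamma(dx)\,\gamma(dx').\tag{14}$$

This law is exchangeable and has both marginals equal to $\gamma$. Call a pair *mirrored* if $x\in G$ and $x'=-x$. Build $B'$ from the array $X'$ as $B$ is built from $X$. Then $(B,B')$ is an exchangeable pair of Brownian motions, defined without reference to $\tau$.

### Step 2: Exceptional levels

For an event $E$, define
$$\|E\|=\sup\big\{\mathrm E[f(X)g(X')\mathbf 1_E]:\ f,g\ge0,\ \mathrm E[f(X)^2]\le1,\ \mathrm E[g(X')^2]\le1\big\}.$$
This quantity is monotone, countably subadditive and at most one. If $E_1$ and $E_2$ depend on disjoint sets of pairs, then $\|E_1\cap E_2\|\le\|E_1\|\,\|E_2\|$. To see this, apply the bound for $E_1$ with all other pairs fixed, and then apply the bound for $E_2$ to the partial $L^2$ norms of $f$ and $g$.

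We have $\int w\,d\gamma\ge\eta$ and $\int w^2d\gamma\le2\eta^2$. By (13), (14) and the Cauchy–Schwarz inequality:

- the event that a given even-level pair is not mirrored has norm at most $2\eta$;
- the event that a given vector has size above $2^{y-1}R$, where $y\ge1$, has norm at most $\sqrt2\,\eta^y$.

Fix $\tau$. The *relevant* blocks of level $j$ are the block with index $\lfloor\tau/L_{j+1}\rfloor$ and its predecessor. They cover $[\tau-L_{j+1},\tau]$. Let $Y_j$ be the least integer $y\ge0$ such that their four vectors have size at most $2^yR$. If $j$ is even and a relevant pair is not mirrored, replace $Y_j$ by $\max(Y_j,1)$. Then
$$\|\{Y_j\ge y\}\|\le10\,\eta^y\qquad(y\ge1).$$

Call level $j$ *clean* if $Y_i\le|i-j|$ for all $i\in\mathbb Z$. For a set $J$ of $m\ge1$ consecutive levels, let $E_J$ be the event that at least $m/8$ of them are not clean.

Let $d_i$ be the distance from $i$ to $J$. Level $i$ violates the condition for at most $2Y_i$ levels of $J$, and for none unless $Y_i>d_i$. So on $E_J$ there are finitely many levels $i$ and integers $y_i>d_i$ with $Y_i\ge y_i$ and $\sum_iy_i\ge m/16$. Summing over all such choices gives, for large $R$,

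$$\|E_J\|\le\eta^{m/32}\prod_{i\in\mathbb Z}\Big(1+10\sum_{y>d_i}\eta^{y/2}\Big)\le\theta^m,\qquad\theta:=e\,\eta^{1/32}.\tag{15}$$

The last step holds because the logarithm of the product is $O(m\sqrt\eta)$.

### Step 3: What a clean level implies

Let $T_j=\{L_j(\lfloor\tau/L_j\rfloor-l):0\le l\le n\}$. These points lie within $(n+1)L_j\le L_{j+1}$ to the left of $\tau$. Suppose $j$ is clean, and let $u\in T_j$ and $d\ge1$.

The finer component $B_{j-d}$ vanishes at $u$, and its absolute value at $\tau$ is at most $2^dRn^{j-d+1}$. The coarser component $B_{j+d}$ has absolute slope at most $2^dRn^{-j-d}$ on $[u,\tau]$. Therefore

$$\big|B(\tau)-B(u)-B_j(\tau)+B_j(u)\big|\le Rn^j(2n+1)\sum_{d\ge1}(2/n)^d\le5Rn^j.\tag{16}$$

The same bound holds for $B'$.

*Even levels.* If $j$ is even and clean, then $B'_j=-B_j$ on the relevant blocks, and their vectors lie in $G$. At least $n/2$ consecutive steps of $T_j$ lie in one block, so the range of $B_j$ on $T_j$ exceeds $12Rn^j$. Apply (16) to $B$ at a minimizer of $B_j$ on $T_j$, and to $B'$ at a maximizer. Adding the two gives

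$$\Gamma(L_{j+1})+\Gamma'(L_{j+1})>2Rn^j.\tag{17}$$

*Odd levels.* For odd $j$, put
$$H_j=\{B'_j(\tau)-B'_j(\min T_j)\le6Rn^j\}.$$
By (16), $H_j$ occurs whenever $j$ is clean and $\Gamma'(L_{j+1})\le Rn^j$.

The increment in $H_j$ is centered Gaussian, with variance at least $n^{2j}(n-(n+1)^2/n^2)\ge n^{2j}R^4$. Hence $\mathrm P\{H_j\}\le\mathrm P\{Z\le6/R\}\le0.6$. The events $H_j$ are mutually independent, and jointly independent of $B$.

### Step 4: Summation

Put $\lambda=n^r$ and $\delta_a=\delta(n^a)$, so that $\delta_a\le c_\delta\lambda^{a-b}\delta_b$ for $a\ge b$. Define
$$M_a=\{n^{a-1}<\Gamma(V)\le n^a\},\qquad M'_b=\{n^{b-1}<\Gamma'(V')\le n^b\},$$
with probabilities $p_a$ and $p'_b$. The first event depends only on $X$, and the second only on $X'$. We have
$$\Sigma:=\sum_a\delta_a(p_a+p'_a)\le c_\delta\lambda\,\mathrm E[\delta(\Gamma(V))+\delta(\Gamma'(V'))].$$

Almost surely, $\Gamma(v)$ and $\Gamma'(v)$ are positive for all $v>0$. The left-hand side of (9) is therefore at most $\sum_{k,a,b}\delta_{k+1}P_{k,a,b}$, where
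$$P_{k,a,b}=\mathrm P\{L_k\le\min(V,V')<L_{k+1},\ M_a,\ M'_b\}.$$
By exchangeability it is enough to treat $b\le a$. The terms with $k\le a+3$ contribute at most $c_\delta\lambda^4\Sigma$.

For the remaining terms, put $m=k-a\ge4$ and $\ell=k-b\ge m$. On the event defining $P_{k,a,b}$, every $j<k$ satisfies $\Gamma(L_{j+1})\le n^a$ and $\Gamma'(L_{j+1})\le n^b$. We derive two bounds.

First, by (17), no even level in $[a,k-1]$ is clean. So (15) gives

$$P_{k,a,b}\le\theta^m\sqrt{p_ap'_b}.\tag{18}$$

Second, $J=[b,k-1]$ contains at least $3\ell/8$ odd levels, and $H_j$ occurs at each clean one. Outside $E_J$, it therefore occurs at two thirds or more of these odd levels. By Hoeffding's inequality [18], the latter event has probability at most $\exp(-2\cdot15^{-2}\cdot3\ell/8)=e^{-\ell/300}$. It is independent of $M_a$, so

$$P_{k,a,b}\le e^{-\ell/300}p_a+\theta^\ell\sqrt{p_ap'_b}.\tag{19}$$

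Let $\kappa=600\ln(2\lambda)$. Since $\ln(1/\theta)$ grows like $R^2$ and $\ln\lambda=O(r\ln R)$, we can fix $R$ so that $\theta\le(2\lambda)^{-\kappa}$. Use (18) if $\ell<\kappa m$, and (19) otherwise. In both cases,
$$P_{k,a,b}\le(2\lambda)^{-m}e^{-\ell/600}p_a+(2\lambda)^{-\ell}(p_a+p'_b).$$
Because $\delta_{k+1}\le c_\delta\lambda\min(\lambda^m\delta_a,\lambda^\ell\delta_b)$ and $m\le\ell$,
$$\delta_{k+1}P_{k,a,b}\le c_\delta\lambda\big(2^{-m}e^{-\ell/600}+2^{-\ell}\big)(\delta_ap_a+\delta_bp'_b).$$
For fixed $(m,\ell)$, the last factor sums over $k$ to $\Sigma$. The coefficients are summable over $4\le m\le\ell$. This proves (9). ∎

## Appendix E: Proof for Lemma 4

We use the following consequence of Skorokhod's lemma and Tanaka's formula [19, Ch. VI]. For fixed $y$, the process
$$s\mapsto\max\Big\{|y|+B(s)-B(\tau_t),\ B(s)-\min_{[\tau_t,s]}B\Big\},\qquad s\ge\tau_t,$$
has the law of $|y+W(s-\tau_t)|$, where $W$ is a standard Brownian motion.

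This process avoids zero on $[\tau_t,\tau_{t+1}]$ exactly when $|y|+m_t-B(\tau_t)>0$. If $y+W$ avoids zero, it keeps the sign of $y$. Otherwise, reflection at its first zero shows that its final sign is fair, given its absolute value path. Hence (10) and the sign rule produce a Gaussian variable with mean $y$ and variance $\sigma_t^2$.

Up to its decision in slot $t$, the copy has used $B$ only on $[0,\tau_t]$. Its new increments are therefore independent of its past, and they are independent across terminals. This proves the claim about the law. Eq. (11) follows from (10) by induction, treating $D_t=0$ and $D_t=1$ separately. ∎

## Appendix F: Proof for Proposition 1

*Part 1.* Take $p_i=\sigma_i=1$ and frames of $N+L$ slots. After the first $N$ slots of a frame, a fresh uniform set of $M=KL+1$ terminals is announced. These terminals have weight one at the end of the frame, and all other weights are zero.

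The aware scheme serves every terminal once in the first $N$ slots. It then serves all announced terminals except the one with the smallest absolute error. Log-concavity gives $\mathrm P\{|Z|>z\}\le e^{-z\sqrt{2/\pi}}$, so $\mathrm E[\min_{i\le M}Z_i^2]\le\pi/M^2$. The cost per frame is thus at most $ML+\pi N/M^2$.

Under a blind scheme, at most $Ks$ terminals have age at most $s=N/(2KM)$ at the announcement. With probability at least $1/2$, none of them is announced. At least one announced terminal is not served afterwards, so the cost per frame is at least $N/(4KM)$. As $N\to\infty$, the ratio of the two bounds tends to $M/(4\pi K)\ge L/(4\pi)$, and $L$ is arbitrary.

*Part 2.* As in Section III-A, assume that all channel states are revealed after each slot. Each terminal generates requests by rule (6), with an independent initial phase. One sub-channel runs round robin. The others serve all requests if there are at most $K'-1$, and drop all of them otherwise. The phases advance in either case.

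Let $\hat V$ be the age of terminal $i$ at time $t$ if only the requests were served and none were dropped. Let $V^{\rm rr}$ be its age under round robin alone. Let $E$ be the event that its last request before $t$ in a slot with a good channel was dropped. The real age is at most $\hat V+V^{\rm rr}\mathbf 1_E$. By Appendix B, $\hat V$ contributes at most $C_\epsilon$ times the aware cost.

Given $\mathcal E$ and the phase of terminal $i$, the slot of that request is fixed. The number of other requests in it is a sum of independent Bernoulli variables with mean at most $\beta K$. By Bernstein's inequality [18], such a sum reaches $\beta K+\sqrt{2\beta K\ell}+\ell$ with probability at most $e^{-\ell}$. Thus $\mathrm P\{E\mid\mathcal E\}\le p_i/N$.

The age $V^{\rm rr}$ is determined by the channel states, is independent of the weights, and has mean at most $\sigma_i^2N/p_i$. The second term therefore contributes at most $\sigma_i^2\,\mathrm E[\omega_{i,t}]$. Every aware scheme pays at least this much for $t\ge1$, because of the last increment.

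*Part 3.* Take $p_i=\sigma_i=1$. At each time, one fresh uniformly chosen terminal has weight one and the others have weight zero. The choice is announced one slot ahead. A blind scheme serves that terminal and pays one per slot, which is the least possible.

A scheme that does not see the context pays $N^{-1}\sum_i\mathrm E[Q_{i,t}^2]$. For $t\ge s=N/(2K')$, at least half of the terminals have age at least $s$. By (4) and Jensen's inequality, its cost is at least $\frac{2\pi}{81}\cdot\frac s8=\frac{\pi N}{648K'}$. ∎

## References

[1] X. Zheng, S. Zhou, and Z. Niu, "Urgency of Information for context-aware timely status updates in remote control systems," arXiv:2002.07987, 2020.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] K. J. Åström and B. M. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *Proc. IEEE CDC*, 2002.

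[4] Y. Sun, Y. Polyanskiy, and E. Uysal, "Sampling of the Wiener process for remote estimation over a channel with random delay," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[5] X. Chen, X. Liao, and S. Saeedi Bidokhti, "Real-time sampling and estimation on random access channels: Age of information and beyond," arXiv:2007.03652.

[6] T. Z. Ornee and Y. Sun, "A Whittle index policy for the remote estimation of multiple continuous Gauss-Markov processes over parallel channels," in *Proc. ACM MobiHoc*, 2023.

[7] M. E. Ildiz, O. T. Yavascan, E. Uysal, and O. T. Kartal, "Pull or wait: How to optimize query age of information," arXiv:2111.02309.

[8] V. Tripathi and E. Modiano, "An online learning approach to optimizing time-varying costs of AoI," arXiv:2105.13383.

[9] T. Z. Ornee, M. K. C. Shisher, C. Kam, and Y. Sun, "Context-aware status updating: Wireless scheduling for maximizing situational awareness in safety-critical systems," arXiv:2310.06224.

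[10] J. Luo, E. Delfani, M. Salimnejad, and N. Pappas, "From information freshness to semantics of information and goal-oriented communications," arXiv:2512.12758.

[11] P. Talli, F. Mason, F. Chiariotti, and A. Zanella, "Push- and pull-based effective communication in cyber-physical systems," arXiv:2401.10921.

[12] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *J. ACM*, vol. 47, 2000.

[13] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, 1949.

[14] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*. Springer, 1999.

[15] T. Lindvall and L. C. G. Rogers, "Coupling of multidimensional diffusions by reflection," *Ann. Probab.*, vol. 14, 1986.

[16] J. Luo, A. Ephremides, and N. Pappas, "Innovation-based sampling for new information," arXiv:2609.37757.

[17] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge Univ. Press, 1952.

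[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[19] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.
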